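# Nonconvex Penalization without Design Conditions: The Local Minimizers of Bernstein Penalized Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study all local minimizers of a regression problem penalized by a Bernstein function $\Phi$. The design matrix is arbitrary, and no side constraint or initialization is used. Suppose that $\Phi'(0)$ is finite and $\liminf_{s\to\infty}s\Phi'(s)>0$. We prove that, on each design, every local minimizer attains the minimax prediction risk over an $\ell_1$-ball and selects the optimal number of variables, both up to a logarithmic factor. The growth condition is necessary. It holds for the logarithmic penalty and fails for SCAD, MCP and every other bounded concave penalty. We then construct a Bernstein function for which all local minimizers attain the minimax rate with no logarithmic loss on designs of polynomial entropy. We also show that each set of variables supports at most one local minimizer, and we give a descent algorithm that reaches our guarantees in polynomially many steps.

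## 1. Introduction

Penalized regression is the standard tool for choosing a few predictors out of many. The lasso (Tibshirani, 1996) is convex, but it shrinks large coefficients and may keep many redundant variables. Concave penalties such as SCAD (Fan and Li, 2001) and MCP (C.-H. Zhang, 2010) reduce the shrinkage. Z. Zhang (2015) placed a further group of penalties, called KEP, LOG, LFR and EXP, in the class of Bernstein functions. In his experiments, as in those of Mazumder et al. (2011), concave penalties predict at least as well as the lasso and select variables more accurately.

What one computes, however, is a local solution, and the existing guarantees for local solutions are conditional. Zhang and Zhang (2012) treat local solutions that are already sparse. Wang et al. (2014) treat the solution reached by path following. Loh and Wainwright (2015) cover all stationary points, but they add an $\ell_1$-constraint and limit the concavity. These works, and that of Feng and Zhang (2019), assume restricted or sparse eigenvalue conditions, which fail for strongly correlated predictors. Liu and Ye (2019) drop such conditions for MCP, at the price of a bound that contains the suboptimality gap of the solution. In the negative direction, Y. Zhang et al. (2017) construct a design on which every separable penalty has a local minimizer with error of order at least $n^{-1/2}$.

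In this paper we ask which penalties make *every* local minimizer accurate and sparse on *every* design. Our contributions are as follows.

- Under a growth condition on the Bernstein function, all local minimizers satisfy an oracle inequality that bounds the prediction error and the model size together (Theorem 5). We give lower bounds that match it, up to logarithmic factors, on each individual design (Theorem 7).
- The growth condition cannot be dropped. Without it, for any tuning, there is a design on which some local minimizer fits a constant fraction of pure noise (Theorem 8).
- For a Bernstein function with two scales, the oracle inequality holds with no logarithm (Theorem 9).
- For least squares, a local minimizer under a Bernstein penalty is determined by its support. This is false for SCAD and MCP (Theorem 2).

Several ingredients come from earlier work. Chen et al. (2010) and Liu et al. (2017) use second-order conditions to exclude small coefficients. Closest to us, Pieper and Petrosyan (2020) show that local solutions for concavely penalized shallow networks have finitely many atoms, and at most $n$ for $n$ data points. They bound the error through dual feasibility, with an additive term of the order of the noise energy. Near-dependence among selected atoms is also what drives the rates of Siegel and Xu (2022) for the orthogonal greedy algorithm. Rates that adapt to correlation are known for the lasso (Dalalyan et al., 2017). To our knowledge, no earlier result gives design-wise optimality for all local minimizers of a nonconvex penalty.

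Section 2 fixes the notation. Section 3 gives deterministic properties of local minimizers, and Section 4 gives the statistical results. Section 5 analyzes the algorithm, and Section 6 concludes. The proofs are collected in the appendix.

## 2. Preliminaries

Let $X\in\mathbb R^{n\times p}$ be a nonzero matrix with columns $X_j$, and let $X_T$ be the submatrix indexed by $T$. The Euclidean norm is $\|\cdot\|$. For $\lambda,\alpha>0$ we consider

$$F(b)=L(Xb)+\lambda\sum_{j=1}^p\Phi(\alpha|b_j|),\qquad b\in\mathbb R^p .$$

The loss $L:\mathbb R^n\to[0,\infty)$ is convex with a 1-Lipschitz gradient. This covers the least squares loss $L(u)=\frac12\|y-u\|^2$, the Huber loss, and the logistic loss $L(u)=\sum_i\log(1+e^{-y_iu_i})$.

In regression we write $y=f+\varepsilon$, where $f\in\mathbb R^n$ is deterministic and

$$E\,e^{\langle u,\varepsilon\rangle}\le e^{\sigma^2\|u\|^2/2}\quad\text{for all }u\in\mathbb R^n .$$

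We put $K_B=\{X\beta:\|\beta\|_1\le B\}$ for $B>0$, and $\ell=\log(2ep)$.

**Definition 1.** For $1\le m\le p$ let

$$\mu_m=\max_{|T|=m}\ \min_{\|d\|=1}\|X_Td\|,$$

and let $\mu_m=0$ for $m>p$. The *effective dimension* of $K_B$ at level $v>0$ is

$$D(v)=\max\{m\ge1: B\mu_m\ge m\sqrt v\},$$

with $D(v)=0$ if no such $m$ exists.

Both $\mu_m$ and $D(v)$ are nonincreasing. Notice that $\mu_m$ is a maximum over subsets, whereas a lower sparse eigenvalue is a minimum. Strong correlation makes $\mu_m$ small, and this will improve our bounds.

## 3. Bernstein Penalty Functions

Throughout, $\Phi$ is a nonlinear Bernstein function with $\Phi(0)=0$. That is,

$$\Phi(s)=a_0s+\int_0^\infty(1-e^{-su})\,\nu(du)$$

with $a_0\ge0$ and a nonzero Lévy measure $\nu$. On $(0,\infty)$ we then have $\Phi'>0$, $\Phi''<0$, $\Phi'''>0$ and $\Phi''''<0$.

### 3.1 Properties

The sign of the fourth derivative identifies local minimizers with models.

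**Theorem 2.** *Let $L$ be the least squares loss.*

*(a) For every $X,y,\lambda,\alpha$, two local minimizers of $F$ with the same support are equal. In particular, there are finitely many local minimizers, and all of them are strict.*

*(b) Let $P$ be a concave nondecreasing penalty that is $C^2$ near two points $0<s<t$, and suppose that*

$$\frac{P'(t)-P'(s)}{t-s}<\frac{P''(s)+P''(t)}2 .$$

*Then for some $X\in\mathbb R^{2\times2}$ and $y$, both $(s,t)$ and $(t,s)$ are strict local minimizers of $\frac12\|y-Xb\|^2+\sum_jP(|b_j|)$.*

**Remark 1.** Part (b) applies to MCP, where $P'(s)=(1-s)_+$, with $s=1/2$ and $t=5/4$. It applies to SCAD with $s$ in the linear part and $t$ in the flat part. The fourth derivative was used by Hu et al. (2021) to prove quadratic growth at local minimizers of the $\ell_q$ penalty. Part (a) compares minimizers that may be far apart and have different signs.

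From now on we assume that $\Phi'(0)=1$. If $\Phi'(0)$ were infinite, then $b=0$ would always be a local minimizer, and no guarantee could hold. Put

$$c_1=\inf_{s\ge1}s\Phi'(s)\in[0,1],\qquad c_2=\tfrac12|\Phi''(2)|,\qquad \kappa=c_2\lambda\alpha^2 .$$

The *growth condition* is $c_1>0$, or equivalently $\liminf_{s\to\infty}s\Phi'(s)>0$. It makes $F$ coercive, so local minimizers exist. We also write

$$V(b)=\sum_j\alpha|b_j|\,\Phi'(\alpha|b_j|),\qquad T(b)=\{j:0<\alpha|b_j|\le1\}.$$

Our bounds use only the following weak form of local minimality.

**Definition 3.** A vector $b$ is *stable* if

- (S1) $\|X^\top\nabla L(Xb)\|_\infty\le2\lambda\alpha$;
- (S2) $\langle\nabla L(Xb),Xb\rangle+\lambda V(b)\le\lambda$;
- (S3) $\|Xd\|^2\ge\kappa\|d\|^2$ for every $d$ supported on $T(b)$.

**Theorem 4.** *Every local minimizer of $F$ is stable. If $m\ge0$ is an integer with $\mu_{m+1}^2<\kappa$, then every stable $b$ satisfies*

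$$L(Xb)+c_1\lambda\|b\|_0\le\min_\beta\big\{L(X\beta)+2\lambda\alpha\|\beta\|_1\big\}+\lambda(m+1).$$

Such an $m$ always exists. Thus the $\ell_0$-penalized loss of any local minimizer is controlled by the optimal value of a lasso problem. The slope of the penalty limits the number of large coefficients, and its curvature limits the number of small ones.

### 3.2 Examples

Z. Zhang (2015) studies the generalized Gamma family $\Phi_\rho'(s)=(1+(1-\rho)s)^{-1/(1-\rho)}$, $\rho\le1$. It satisfies the growth condition exactly when $\rho\le0$, so LOG is the boundary case. We will also use the *two-scale penalty*

$$\Phi_*(s)=\tfrac12\log(1+s)+\tfrac\ell2\log(1+s/\ell).$$

Its Lévy measure is $(e^{-u}+\ell e^{-\ell u})\,du/(2u)$. It has $c_1\ge1/2$ and $c_2\ge1/36$ for every $p$. Since $\Phi_*'(\infty)=0$, it is nearly unbiased in the sense of Fan and Li (2001).

| Penalty | $\Phi(s)$ | $\lim s\Phi'(s)$ | At most one minimizer per model | Growth condition |
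|---|---|---|---|---|
| KEP | $\sqrt{1+2s}-1$ | $\infty$ | yes | yes |
| Two-scale | $\Phi_*(s)$ | $(1+\ell)/2$ | yes | yes |
| LOG | $\log(1+s)$ | $1$ | yes | yes |
| LFR | $2s/(s+2)$ | $0$ | yes | no |
| EXP | $1-e^{-s}$ | $0$ | yes | no |
| SCAD, MCP | not Bernstein | $0$ | no | no |

**Remark 2.** Neither the lasso nor a general stationary point obeys Theorem 4. Let $X_j=\sqrt{1-\delta^2}\,e_0+\delta e_j$, where $e_0,\dots,e_p$ are orthonormal and $\delta$ is small. Let $y$ be the average of the columns. The lasso solution is unique and hence symmetric, so at every tuning it selects all $p$ variables or none.

Here $\mu_2=\delta$. With $\lambda=\delta^2$, $\alpha=2/\sqrt{c_2}$ and $m=1$, Theorem 4 shows that every local minimizer for LOG has $O(1)$ variables and squared residual $O(\delta^2)$. Yet minimizing $F$ along the diagonal gives a stationary point with $p$ variables. For small $\delta$ each univariate problem is convex, so this point is even a coordinatewise minimum.

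## 4. Sparse Estimation at an Arbitrary Local Minimizer

We use the least squares loss, except in Corollary 12. Every upper bound below assumes the growth condition.

### 4.1 Oracle Inequalities

**Theorem 5.** *Let $\lambda\ge8\sigma^2\ell/c_1$, $\mu_{m+1}^2<\kappa$ and $t>0$. With probability at least $1-e^{-t}$, every stable $b$, and so every local minimizer, satisfies*

$$\|Xb-f\|^2+c_1\lambda\|b\|_0\le\min_\beta\big\{\|X\beta-f\|^2+4\lambda\alpha\|\beta\|_1\big\}+3\lambda(m+1)+4\sigma^2t .$$

**Corollary 6.** *Let $f\in K_B$, $\lambda\ge8\sigma^2\ell/c_1$ and $\alpha_*=(D(\lambda)+1)/(B\sqrt{c_2})$. There is a constant $C$, depending only on $c_1$ and $c_2$, for which the following hold.*

*(a) If $\alpha\in[\alpha_*,2\alpha_*]$, then*

$$E\sup_{b\ \mathrm{stable}}\big\{\|Xb-f\|^2+\lambda\|b\|_0\big\}\le C\lambda\,(D(\lambda)+1).$$

*(b) Take a finite grid of values of $\alpha$ that meets $[\alpha_*,2\alpha_*]$, and any stable point for each value. Select the one that minimizes $\frac12\|y-Xb\|^2+c_1\lambda\|b\|_0$. The selected point obeys the same bound.*

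By (b), a wide enough dyadic grid removes the need to know $B$ or $D(\lambda)$. We evaluate the bound in two cases.

*Standardized designs.* If $\|X_j\|\le\sqrt n$, then $D(\lambda)\le B\sqrt{n/\lambda}$. With the least allowed $\lambda$, the mean squared error $\|Xb-f\|^2/n$ is $O(\sigma B\sqrt{\ell/n}+\sigma^2\ell/n)$. Y. Zhang et al. (2017) prove a lower bound of order $\min\{\sigma^2,\sigma B/\sqrt n\}$ for the worst local minimizer of any separable penalty, even with 2-sparse signals, when $B\ge8\sigma/\sqrt n$. So the fast rate cannot hold without conditions on the design.

*Step functions.* Let $p=n$ and $X_{ij}=1\{i\ge j\}$, so that $b$ lists the jumps of the fit. Then

$$n/(8m)\le\mu_m^2\le n/m\qquad(1\le m\le n).$$

For the upper bound, subtract the two closest of $m$ columns. For the lower bound, take columns spaced $\lfloor n/m\rfloor$ apart and use $\|d\|^2\le4\sum_k(d_1+\dots+d_k)^2$. Hence $D(v)\asymp(B^2n/v)^{1/3}$ whenever the right side lies in $[2,n]$.

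### 4.2 Lower Bounds

The effective dimension also gives lower bounds for the design at hand.

**Theorem 7.** *Fix any $X$ and $B$.*

*(a) If $\varepsilon\sim N(0,\sigma^2I)$, then $\inf_{\hat f}\sup_{f\in K_B}E\|\hat f-f\|^2\ge\sigma^2D(\sigma^2)/7$.*

*(b) For each $v>0$ there is $f\in K_B$ such that $\|Xb-f\|^2\le vD(v)/4$ implies $\|b\|_0\ge D(v)/(4\log(9p))$.*

*(c) If $\hat b:K_B\to\mathbb R^p$ is continuous and always has fewer than $D(v)/2$ nonzero entries, then $\|X\hat b(f)-f\|^2\ge vD(v)$ for some $f\in K_B$.*

Suppose that $D(\sigma^2)\ge1$, which only says that $B\max_j\|X_j\|\ge\sigma$. Take the least $\lambda$ in Corollary 6. Since $D(\lambda)\le D(\sigma^2)$, part (a) shows that **on every design, the risk of the worst local minimizer is within a factor $O(\log(2p))$ of the minimax risk over $K_B$.**

Parts (b) and (c) concern the whole path in $\lambda$. When $D(\lambda)\ge1$, local minimizers reach error $O(\lambda D(\lambda))$ with $O(D(\lambda))$ variables. Any method that improves this error bound by a sufficiently large constant factor needs as many variables, up to a logarithm. If the method is continuous, as Fan and Li (2001) require, it needs as many up to a constant.

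We next show that the growth condition is necessary, even among general concave penalties.

**Theorem 8.** *Let $P:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with right derivative $P'$. Suppose that $\gamma=\liminf_{s\to\infty}sP'(s)<\infty$. For every even $n$ and every $\sigma>0$ there is an $n\times n$ design with unit columns for which the following holds. If $y\sim N(0,\sigma^2I)$, then $\frac12\|y-Xb\|^2+\sum_jP(|b_j|)$ has a local minimizer with*

$$\|Xb\|^2\ge9\sigma^2J\qquad\text{and}\qquad\|b\|_0\ge2J .$$

*Here $J$ is binomial with $n/2$ trials and success probability at least $ce^{-64\gamma/\sigma^2}$, and $c>0$ is an absolute constant.*

**Remark 3.** LFR, EXP, SCAD and MCP have $\gamma=0$ at every tuning. Their worst local minimizer can therefore have risk of order $n\sigma^2$ when the signal is zero. More generally, keeping this risk below $\sigma^2\sqrt p$ on all square designs forces $\gamma\gtrsim\sigma^2\log p$ for large $p$. So a shrinkage of order $\sigma^2\log p/|b_j|$ on large coefficients is unavoidable. LOG with the least $\lambda$ in Theorem 5 has shrinkage of exactly this order.

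### 4.3 Removing the Logarithm

In Theorem 5 every selected variable pays $\sigma^2\log p$ for the search that found it. The two-scale penalty charges this price only to very large coefficients. The others are controlled through the small-ball exponent of the design,

$$\psi(x)=-\log\Pr\big(\|X^\top g\|_\infty\le x\big),\qquad g\sim N(0,I_n).$$

**Theorem 9.** *Let $\varepsilon\sim N(0,\sigma^2I)$, $\Phi=\Phi_*$, $\lambda\ge16\sigma^2$, $\alpha>0$ and $t>0$. With probability at least $1-e^{-t}$, every stable $b$ satisfies*

$$\|Xb-f\|^2+\frac\lambda2\|b\|_0\le\min_\beta\big\{\|X\beta-f\|^2+5\lambda\alpha\|\beta\|_1\big\}+\lambda\Big[\psi\Big(\frac{\alpha\sqrt\lambda}{16}\Big)+3\Big]+4\sigma^2t .$$

Let $N(K,r)$ be the least number of Euclidean balls of radius $r$ that cover $K$.

**Corollary 10.** *In the setting of Theorem 9, suppose that $\log N(K_1,r)\le(A/r)^a$ for all $r>0$, where $0<a<2$. Let $f\in K_B$, $M=(AB/\sqrt\lambda)^{2a/(2+a)}$ and $\alpha=M/B$. Then*

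$$E\sup_{b\ \mathrm{stable}}\big\{\|Xb-f\|^2+\lambda\|b\|_0\big\}\le C_a\lambda(M+1),$$

*where $C_a$ depends only on $a$.*

For $\lambda=16\sigma^2$ the risk is of order $\sigma^2(AB/\sigma)^{2a/(2+a)}$, whatever the value of $p$. This is the minimax rate when the entropy bound is of exact order (Yang and Barron, 1999). The shrinkage constant is $\gamma=8\sigma^2(1+\ell)$, again of the least order allowed by Theorem 8.

For step functions one may take $a=1$ and $A=C\sqrt n$, by the entropy bound for monotone functions (van der Vaart and Wellner, 1996, Theorem 2.7.5). With $B$ and $\sigma$ fixed, the worst local minimizer then has, in expectation, $O(n^{1/3})$ jumps and mean squared error $O(n^{-2/3})$. Theorem 7(a) shows that this error is optimal up to a constant.

### 4.4 Extension to Sparse Signals and Classification

Theorem 5 makes all local minimizers sparse. If the design is also well conditioned at that sparsity, the fast rate follows.

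**Corollary 11.** *In the setting of Theorem 5, let $f=X\beta$ with $\|\beta\|_0=k$, and put*

$$\bar s=\frac{4\lambda\alpha\|\beta\|_1+3\lambda(m+1)+4\sigma^2t}{c_1\lambda}.$$

*Suppose that $\|Xh\|^2\ge\phi\|h\|^2$ whenever $\|h\|_0\le\bar s+k$, where $\phi>0$. With probability at least $1-e^{-t}$, every local minimizer satisfies*

$$\|Xb-f\|^2+c_1\lambda\|b\|_0\le2\lambda k\Big(1+\frac{\lambda\alpha^2}{\phi}\Big)+3\lambda(m+1)+8\sigma^2t .$$

For $\|X_j\|\le\sqrt n$, take $m=0$, $\lambda\alpha^2=2n/c_2$ and the least $\lambda$. If $\phi\asymp n$, the bound is of order $\sigma^2k\log p$. In contrast with Loh and Wainwright (2015), there is no side constraint, and the concavity may exceed $\phi$.

For classification, let the rows of $X$ and their labels $y_i\in\{-1,1\}$ be i.i.d. Let $\mathrm{err}(b)$ be the error probability, on a new observation $x$, of the rule that predicts $1$ exactly when $x^\top b>0$.

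**Corollary 12.** *Let $L$ be the logistic loss and $c_1\lambda\ge2\log(6np)$. Let $m$ be the least nonnegative integer with $\mu_{m+1}^2<\kappa$. With probability at least $1-e^{-t}$, every stable $b$ satisfies*

$$\mathrm{err}(b)\le\frac3n\Big[\min_\beta\big\{L(X\beta)+2\lambda\alpha\|\beta\|_1\big\}+\lambda(m+1)\Big]+\frac{4t+9}n .$$

## 5. Convergence Analysis

Remark 2 shows that coordinate descent alone can stop at a dense point. Two further moves remove this difficulty. We use the least squares loss and write $R=\max_j\|X_j\|$ and $Y=\|y\|^2>0$.

**Algorithm 1.** Start from $b=0$. While $b$ is not stable, apply the first move whose condition holds.

1. If (S1) fails at coordinate $j$, add $\lambda\alpha R^{-2}\,\mathrm{sgn}(X_j^\top(y-Xb))$ to $b_j$.
2. If (S2) fails, multiply $b$ by $1-\theta$, where $\theta=\min\{1,\lambda/(4Y)\}$.
3. If (S3) fails, take a unit vector $d$ supported on $T(b)$ with $\|Xd\|^2<\kappa$. Choose its sign so that the derivative of $F$ along $d$ is nonpositive. Move along $d$ until a coordinate in $T(b)$ vanishes or the distance reaches $1/\alpha$.

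**Theorem 13.** *Algorithm 1 returns a stable point after at most*

$$\frac{2R^2Y}{\lambda^2\alpha^2}+\frac{4Y^2}{\lambda^2}+\frac{Y}{c_2\lambda}$$

*moves.*

Each move needs matrix-vector products and at most one eigenvector computation. The output need not be an exact local minimizer, but Theorems 4, 5 and 9 apply to it because it is stable.

## 6. Conclusion

In this paper we have identified the Bernstein penalties whose local minimizers can all be trusted on an arbitrary design. The deciding quantity is $\liminf s\Phi'(s)$. When it is positive, every local minimizer is nearly optimal in risk and in model size. When it is zero, some local minimizer can fit the noise. A second scale in the Lévy measure removes the logarithmic loss on designs of polynomial entropy.

These results concern the worst local minimizer. They do not exclude that a bounded penalty, such as LFR in the experiments of Z. Zhang (2015), does well at the particular solution found from a warm start.

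## Appendix A. Several Auxiliary Results

We use three published results. Here $g$ is a standard Gaussian vector and $U$ is the Euclidean unit ball.

- **Anderson (1955).** If $G$ is a centered Gaussian vector and $C$ is closed, convex and symmetric, then $\Pr(G+z\in C)\le\Pr(G\in C)$ for all $z$.
- **Maurey (1991).** For a closed set $C$, $E\exp(\mathrm{dist}(g,C)^2/4)\le1/\Pr(g\in C)$.
- **Artstein, Milman and Szarek (2004).** There are absolute constants $c_0,C_0>0$ such that, for every symmetric convex body $K$ with polar $K^\circ$ and every $r>0$, the ball $U$ is covered by at most $N(K,c_0r)^{C_0}$ translates of $rK^\circ$.

**Lemma 14.** *If $\Pi$ is an orthogonal projection of rank $r$, then $E\exp(\|\Pi\varepsilon\|^2/4\sigma^2)\le2^{r/2}$. Moreover, fix $\beta$, let $\Pi_S$ project onto the span of $X\beta$ and the columns of $X_S$, and put*

$$Z=\max_{S\subseteq\{1,\dots,p\}}\Big\{\|\Pi_S\varepsilon\|^2-\tfrac12c_1\lambda|S|\Big\}.$$

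*If $\lambda\ge8\sigma^2\ell/c_1$, then $\Pr(Z>4\sigma^2(1+t))\le e^{-t}$ and $EZ\le4\sigma^2$.*

**Proof.** With $g$ independent of $\varepsilon$,

$$Ee^{\|\Pi\varepsilon\|^2/4\sigma^2}=Ee^{\langle\Pi g,\varepsilon\rangle/(\sqrt2\sigma)}\le Ee^{\|\Pi g\|^2/4}=2^{r/2}.$$

Summing over $S$ gives

$$Ee^{Z/4\sigma^2}\le\sum_S2^{(|S|+1)/2}e^{-\ell|S|}=\sqrt2\,(1+\sqrt2e^{-\ell})^p\le e .$$

The inequalities of Markov and Jensen finish the proof. ∎

The next lemma is a known link between entropy and small balls (Kuelbs and Li, 1993; Li and Linde, 1999). We include the argument to show that the constant does not depend on the design.

**Lemma 15.** *Suppose that $\log N(K_1,r)\le(A/r)^a$ for all $r>0$, where $0<a<2$. Let $q=2a/(2-a)$. Then $\psi(x)\le C_a(1+(A/x)^q)$ for all $x>0$.*

**Proof.** We work in the column space of $X$. There $K_1$ is a convex body and $e^{-\psi(x)}=\Pr(g\in xK_1^\circ)$. Let $r=2\sqrt{\psi(x)+1}$. The inequalities of Maurey and Markov give $\Pr(g\in xK_1^\circ+rU)\ge1/2$.

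By the duality theorem, this set is covered by $N(K_1,c_0x/r)^{C_0}$ translates of $2xK_1^\circ$. By Anderson's inequality, each translate has probability at most $e^{-\psi(2x)}$. Hence, with an absolute constant $C$,

$$\psi(2x)+1\le2+C(A/x)^a(\psi(x)+1)^{a/2}.$$

Put $w(x)=1+(A/x)^q$ and $Q=\sup_{x>0}(\psi(x)+1)/w(x)$. This is finite, because $\psi$ is nonincreasing and $\psi(x)=O(\log(1/x))$ as $x\to0$. We have $(A/x)^a\le w(x)^{1-a/2}$ and $w(x)\le2^qw(2x)$. Therefore $Q\le2+C2^qQ^{a/2}$, which bounds $Q$ in terms of $a$ alone. ∎

## Appendix B. The Proofs

We write $\tau=\lambda\alpha$. When $b$ is compared with a vector $\beta$, we write $h=b-\beta$, $S=\mathrm{supp}(b)$ and $s=|S|$.

### B.1 The Proof of Theorem 2

(a) For $u\ne0$ let $G(u)=\lambda\alpha\,\mathrm{sgn}(u)\Phi'(\alpha|u|)$. Then $G'(u)=\lambda\alpha^2\Phi''(\alpha|u|)<0$. For distinct nonzero $u$ and $v$ we claim that

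$$(G(u)-G(v))(u-v)>\tfrac12\big(G'(u)+G'(v)\big)(u-v)^2. \tag{1}$$

If the signs of $u$ and $v$ differ, the left side is positive and the right side is negative. If they agree, $G'$ is strictly concave between $u$ and $v$, because $\Phi''''<0$. Its average over that interval then exceeds the average of its two end values, which is (1).

Let $b\ne b'$ be local minimizers with the same support $S$, and let $d=b-b'$. The restriction of $F$ to vectors supported on $S$ is smooth near both points. Its gradient vanishes there, and its Hessians $H$ and $H'$ are positive semidefinite. Subtracting the gradients and using (1), we obtain

$$0=\|Xd\|^2+\sum_{j\in S}(G(b_j)-G(b_j'))d_j>\tfrac12\big(d^\top Hd+d^\top H'd\big)\ge0,$$

a contradiction. So there are at most $2^p$ local minimizers. A nonstrict one would be a limit of other points with the same value, and those close enough to it would also be local minimizers. This is impossible.

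(b) Let $\xi=-(P'(t)-P'(s))/(t-s)$, $d_1=\xi+P''(s)$ and $d_2=\xi+P''(t)$. The hypothesis says that $d_1+d_2>0$, and so $\xi>0$. Choose $X$ with $X^\top X=\xi I+M\mathbf 1\mathbf 1^\top$, where $M>0$. Choose $y$ with

$$X^\top y=\big(\xi s+P'(s)+M(s+t)\big)\mathbf 1 .$$

Since $\xi s+P'(s)=\xi t+P'(t)$, the gradient vanishes at $(s,t)$ and at $(t,s)$. At both points the Hessian has positive trace and determinant $d_1d_2+M(d_1+d_2)$. It is therefore positive definite for large $M$. ∎

### B.2 The Proof of Theorem 4

Let $b$ be a local minimizer. The penalty is $\tau$-Lipschitz in each coordinate, so $\|X^\top\nabla L(Xb)\|_\infty\le\tau$. This gives (S1). The left side of (S2) is the derivative of $\theta\mapsto F(\theta b)$ at $\theta=1$, so it is zero.

Let $d$ be supported on $T(b)$. Since $\nabla L$ is 1-Lipschitz,

$$0\le F(b+\theta d)+F(b-\theta d)-2F(b)\le\theta^2\Big(\|Xd\|^2+\lambda\alpha^2\sum_{j\in T(b)}\Phi''(\alpha|b_j|)d_j^2\Big)+o(\theta^2).$$

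As $\Phi''\le-2c_2$ on $(0,2]$, (S3) follows.

Now let $b$ be stable. If $T(b)$ had $m+1$ or more elements, (S3) would give $\mu_{m+1}^2\ge\kappa$. Thus $|T(b)|\le m$. Every other nonzero coordinate contributes at least $c_1$ to $V(b)$, so

$$V(b)\ge c_1(s-|T(b)|)\ge c_1(s-m). \tag{2}$$

For every $\beta$, (S1) and (S2) give

$$\langle\nabla L(Xb),Xh\rangle+\lambda V(b)\le2\tau\|\beta\|_1+\lambda. \tag{3}$$

By convexity, $L(Xb)-L(X\beta)\le\langle\nabla L(Xb),Xh\rangle$. Combining this with (2), (3) and $c_1\le1$ proves the theorem. ∎

### B.3 The Proofs of Theorem 5 and Corollary 6

As in Koltchinskii et al. (2011), we use the identity

$$2\langle Xb-f,Xh\rangle=\|Xb-f\|^2-\|X\beta-f\|^2+\|Xh\|^2 .$$

Since $\nabla L(Xb)=Xb-f-\varepsilon$, inequality (3) becomes

$$\|Xb-f\|^2+2\lambda V(b)\le\|X\beta-f\|^2+4\tau\|\beta\|_1+2\lambda+\big(2\langle\varepsilon,Xh\rangle-\|Xh\|^2\big). \tag{4}$$

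Fix a deterministic $\beta$ and take $Z$ from Lemma 14. The vector $Xh$ lies in the range of $\Pi_S$. So the last bracket is at most $\|\Pi_S\varepsilon\|^2\le Z+c_1\lambda s/2$. By (2), all stable $b$ satisfy

$$\|Xb-f\|^2+c_1\lambda s\le\|X\beta-f\|^2+4\tau\|\beta\|_1+2\lambda(m+1)+Z. \tag{5}$$

Take $\beta$ to be a minimizer in the statement of Theorem 5. The theorem follows from Lemma 14 and $4\sigma^2\le\lambda$.

For Corollary 6, let $D=D(\lambda)$ and $f=X\beta$ with $\|\beta\|_1\le B$. If $\alpha\in[\alpha_*,2\alpha_*]$, then

$$\kappa\ge\lambda(D+1)^2/B^2>\mu_{D+1}^2\qquad\text{and}\qquad\tau B\le2\lambda(D+1)/\sqrt{c_2}.$$

Part (a) follows from (5) with $m=D$ and $EZ\le4\sigma^2$.

For (b), apply Theorem 4 at a grid value in $[\alpha_*,2\alpha_*]$. The selected point $b$ has a criterion value that is no larger, so

$$\tfrac12\|Xh\|^2+c_1\lambda s\le\langle\varepsilon,Xh\rangle+(4/\sqrt{c_2}+1)\lambda(D+1).$$

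We also have

$$\langle\varepsilon,Xh\rangle\le\tfrac14\|Xh\|^2+\|\Pi_S\varepsilon\|^2\le\tfrac14\|Xh\|^2+\tfrac12c_1\lambda s+Z. \tag{6}$$

Substituting (6) and taking expectations proves (b). ∎

### B.4 The Proof of Theorem 7

We may assume that $D=D(v)\ge1$. Let $T$ attain $\mu_D$, let $W$ be the span of $X_T$, and put $r=\sqrt{vD}$. Then $\dim W=D$. If $u=X_T\beta$ and $\|u\|\le r$, then $\|\beta\|_1\le\sqrt D\,r/\mu_D\le B$. So $K_B$ contains the ball $\mathcal B$ of radius $r$ in $W$.

(a) Take $v=\sigma^2$ and an orthonormal basis $e_1,\dots,e_D$ of $W$. Let $f=\sigma\sum_i\xi_ie_i\in\mathcal B$, where the $\xi_i$ are independent uniform signs. The optimal guess of $\xi_i$ is the sign of $\langle y,e_i\rangle$. It errs with probability $\Pr(N(0,1)>1)>1/7$. Whenever $\xi_i\langle\hat f,e_i\rangle\le0$, coordinate $i$ contributes at least $\sigma^2$ to the squared error. Summing over $i$ gives the claim.

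(b) Let $k$ be the least integer such that every point of $\mathcal B$ is within $r/2$ of the span of some $k$ columns. Project these spans onto $W$. Each point of $\mathcal B$ is then within $r/2$ of the radius-$r$ ball of one of at most $p^k$ subspaces of $W$, each of dimension at most $k$.

Each such ball is covered by $9^k$ balls of radius $r/4$. So $(9p)^k$ balls of radius $3r/4$ cover $\mathcal B$. Comparing volumes gives $(9p)^k\ge(4/3)^D$, and hence $k\ge D/(4\log(9p))$. By minimality, some $f\in\mathcal B$ requires $k$ columns.

(c) We follow the antipodal argument of DeVore et al. (1989). Suppose that $\|\hat b\|_0\le k$ with $2k\le D-1$. A $2k\times p$ Vandermonde matrix $\Gamma$ with distinct nodes is injective on $k$-sparse vectors. Apply the Borsuk–Ulam theorem to $\Gamma\hat b$ on the boundary sphere of $\mathcal B$. It gives a point $f$ with $\|f\|=r$ and $\hat b(f)=\hat b(-f)$. One of $f$ and $-f$ is at distance at least $r$ from the common fit. ∎

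### B.5 The Proof of Theorem 8

Let $\eta=\sqrt{\sigma^2+4\gamma}$. By the definition of $\gamma$, there is $\delta\in(0,0.4)$ such that $s_0=\eta/\delta$ satisfies $s_0P'(s_0)<\eta^2/4$. Put $\omega=\sqrt{1-\delta^2}$, so that $\omega\ge2\delta$. Let $X$ be block diagonal with $n/2$ blocks

$$\begin{pmatrix}\omega&\omega\\ \delta&-\delta\end{pmatrix}.$$

The objective separates over the blocks. In one block, the fit $u=(u_1,u_2)$ corresponds to the coefficients $u_1/(2\omega)\pm u_2/(2\delta)$.

Call a block *bad* if its responses satisfy $|y_1|\le\eta$ and $|y_2|\ge4\eta$. In a bad block, consider the disc $\|u-y\|\le\eta$. On this disc $|u_1|\le2\eta$ and $|u_2|\ge3\eta$. So both coefficients have magnitude at least $3\eta/(2\delta)-\eta/\omega\ge s_0$. They differ from their values at the center by at most $\eta/(2\omega)+\eta/(2\delta)\le s_0$.

By concavity, the penalty differs from its value at the center by at most $2s_0P'(s_0)<\eta^2/2$. The loss is $0$ at the center and $\eta^2/2$ on the boundary. Hence the minimum over the disc is attained in the interior. It is a local minimizer with two nonzero coefficients and $\|u\|^2\ge9\sigma^2$.

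In the other blocks take a global minimizer, which exists because the block is invertible. Let $J$ be the number of bad blocks. Since $\eta\ge\sigma$ and $\Pr(|N(0,1)|\ge x)\ge c'e^{-x^2}$, the blocks are bad independently with probability at least $ce^{-64\gamma/\sigma^2}$. ∎

### B.6 The Proofs of Theorem 9 and Corollary 10

Let $x=\alpha\sqrt\lambda/16$. Since $\lambda\ge16\sigma^2$, we have $\sigma x\le\tau/64$.

*Small coefficients.* Let $T$ be any set with $X_T^\top X_T\succeq\kappa I$. The density of $X_T^\top g$ is at most $(2\pi\kappa)^{-|T|/2}$, and $\kappa\ge\lambda\alpha^2/36$. Therefore

$$e^{-\psi(x)}\le\Big(\frac{2x}{\sqrt{2\pi\kappa}}\Big)^{|T|}\le\Big(\frac{3}{4\sqrt{2\pi}}\Big)^{|T|}\le e^{-|T|}.$$

Thus $|T(b)|\le\psi(x)$ for every stable $b$. The first inequality in (2) gives

$$V(b)\ge\tfrac12(s-\psi(x)). \tag{7}$$

*Very large coefficients.* Let $H=\{j:\alpha|b_j|>\ell\}$. Since $u\Phi_*'(u)\ge\frac14\min\{u,\ell\}$ for $u\ge0$, we also have

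$$\lambda V(b)\ge\tfrac14\tau\|b_{H^c}\|_1+\tfrac14\lambda\ell|H|. \tag{8}$$

*The noise.* Let $C=\{z:\|X^\top z\|_\infty\le\sigma x\}$. For a fixed set $I$ let $C_I=\{z\in C:X_I^\top z=0\}$, and let $\Pi$ project onto the span of $X_I$. Then

$$\mathrm{dist}(\varepsilon,C_I)^2=\|\Pi\varepsilon\|^2+\mathrm{dist}(\varepsilon-\Pi\varepsilon,C_I)^2,$$

and the two terms are independent. Conditioning on $\Pi\varepsilon$ and using Anderson's inequality, we get

$$\Pr(\varepsilon-\Pi\varepsilon\in C_I)=\Pr(\varepsilon-\Pi\varepsilon\in C)\ge\Pr(\varepsilon\in C)=e^{-\psi(x)}.$$

Apply Lemma 14 to the first term, and Maurey's inequality in the kernel of $\Pi$ to the second. This yields

$$E\exp\big(\mathrm{dist}(\varepsilon,C_I)^2/4\sigma^2\big)\le2^{|I|/2}e^{\psi(x)} .$$

Put $Z'=\max_I\{\mathrm{dist}(\varepsilon,C_I)^2-\frac14\lambda\ell|I|\}$. Summing over $I$ and using $\lambda\ge16\sigma^2$ gives

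$$Ee^{Z'/4\sigma^2}\le e^{\psi(x)}(1+\sqrt2e^{-\ell})^p\le e^{\psi(x)+1}.$$

So $Z'\le4\sigma^2(\psi(x)+1+t)$ with probability at least $1-e^{-t}$.

*Conclusion.* Let $z$ be the point of $C_H$ nearest to $\varepsilon$. Writing $\varepsilon=(\varepsilon-z)+z$ and using (8), we obtain for every $\beta$

$$\begin{aligned}2\langle\varepsilon,Xh\rangle-\|Xh\|^2&\le\|\varepsilon-z\|^2+2\sigma x\big(\|b_{H^c}\|_1+\|\beta\|_1\big)\\&\le Z'+\lambda V(b)+\tau\|\beta\|_1 .\end{aligned}$$

Substitute this into (4). One copy of $\lambda V(b)$ remains on the left, and (7) gives

$$\|Xb-f\|^2+\tfrac12\lambda s\le\|X\beta-f\|^2+5\tau\|\beta\|_1+2\lambda+\tfrac12\lambda\psi(x)+Z'.$$

Since $4\sigma^2\le\lambda/4$, Theorem 9 follows.

In Corollary 10 we have $\tau B=\lambda M$ and $(A/x)^q=16^qM$, where $q=2a/(2-a)$. Lemma 15 then bounds $\psi(x)$ by a constant, depending only on $a$, times $M+1$. Integrating the tail bound of Theorem 9 gives the claim. ∎

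### B.7 The Proofs of Corollaries 11 and 12

For Corollary 11, apply Lemma 14 with the true $\beta$ and work on the event $Z\le4\sigma^2(1+t)$. By (5) we have $s\le\bar s$, so $\|Xh\|^2\ge\phi\|h\|^2$.

Let $w=X^\top(Xb-y)$. At a local minimizer, $|w_j|\le\tau$ and $w_jb_j=-\tau|b_j|\Phi'(\alpha|b_j|)$ for all $j$. At least $s-m-k$ coordinates outside the support of $\beta$ have $\alpha|b_j|>1$. Hence

$$\|Xh\|^2-\langle\varepsilon,Xh\rangle=\langle w,h\rangle\le\tau\sqrt k\,\|h\|-c_1\lambda(s-m-k).$$

Now use (6) and $\tau\sqrt k\|h\|\le\frac14\|Xh\|^2+\tau^2k/\phi$. We obtain

$$\|Xh\|^2+c_1\lambda s\le2\lambda(m+k)+2\tau^2k/\phi+2Z .$$

The claim follows because $8\sigma^2\le\lambda$.

For Corollary 12 we use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Suppose that a class of rules has at most $\mathcal N$ labelings of any $2n$ points. Then, with probability at least $1-\delta$, each rule in the class satisfies

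$$\mathrm{err}-\widehat{\mathrm{err}}\le2\sqrt{\mathrm{err}\cdot\log(4\mathcal N/\delta)/n},$$

where $\widehat{\mathrm{err}}$ is the training error. This implies $\mathrm{err}\le2\,\widehat{\mathrm{err}}+4\log(4\mathcal N/\delta)/n$.

For linear rules with $s$ variables, Sauer's lemma gives $\mathcal N\le p^s(2n+1)^s$. Take $\delta=2^{-s-1}e^{-t}$ and a union bound over $s\ge0$. Each training error contributes at least $\log2$ to $L(Xb)$. So, with probability at least $1-e^{-t}$, all $b$ satisfy

$$n\,\mathrm{err}(b)\le3L(Xb)+4s\log(6np)+4t+9\le3\big(L(Xb)+c_1\lambda s\big)+4t+9 .$$

Theorem 4 completes the proof. ∎

### B.8 The Proof of Theorem 13

We show by induction that no move increases $F$. Before each move we then have $F(b)\le F(0)=Y/2$, and hence $\|Xb\|^2\le4Y$.

Move 1 changes the loss by at most $-2\tau^2/R^2+\tau^2/(2R^2)$, and the penalty by at most $\tau^2/R^2$. It lowers $F$ by at least $\tau^2/(2R^2)$, so it occurs at most $R^2Y/\tau^2$ times.

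For move 2, concavity gives $\Phi((1-\theta)u)\le\Phi(u)-\theta u\Phi'(u)$. Since (S2) fails,

$$F((1-\theta)b)-F(b)\le-\theta\lambda+2\theta^2Y\le-\theta\lambda/2 .$$

If $\theta=1$, the decrease would exceed $F(0)$, which is impossible. So the decrease is at least $\lambda^2/(8Y)$, and this move occurs at most $4Y^2/\lambda^2$ times.

During move 3, the moving coordinates satisfy $0<\alpha|b_j|\le2$ until the end point. The second derivative of $F$ along $d$ is therefore at most $\kappa-2\kappa=-\kappa$, and $F$ does not increase. If the full distance $1/\alpha$ is covered, $F$ falls by at least $c_2\lambda/2$. This happens at most $Y/(c_2\lambda)$ times.

Otherwise the support shrinks. Only move 1 can enlarge the support, and by one element at a time. So this case occurs at most $R^2Y/\tau^2$ times. Adding the four counts proves the theorem. ∎
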